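# A note on the bias and variance of residual-based empirical likelihood density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Muhsal and Neumeyer (2010) expanded the bias to first order and the variance to second order for the empirical likelihood kernel estimator of a regression error density. We give an elementary proof of these expansions from one computation with the joint density of two residuals. It needs no Taylor expansion of the kernel and no empirical process theory. The original statement requires two repairs: its bias constant lacks a boundary term, and the constraint function needs more than two moments. We assume a locally uniform moment of order $p>3$ and show that no $p<3$ suffices. We also take the second derivative of the error density and the first derivative of the design density to be bounded.

AMS Classification: 62G07, 62G08

Keywords and Phrases: boundary bias, change of variables, empirical likelihood, error density, second order variance

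## 1 Introduction

Consider independent observations from the regression model

$$Y_i=m(X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

whose centered errors are independent of the covariates and have density $f$. Suppose it is known that $E[g(\varepsilon_1)]=0$ for a given vector-valued function $g$. Empirical likelihood uses this knowledge by reweighting the sample [see Owen (2001) and Qin and Lawless (1994)]. For observed errors, Chen (1997) found that the weights reduce the variance of a kernel density estimator by a term of order $n^{-1}$. Kiwitt et al. (2008) studied the weighted distribution function of nonparametric residuals.

Muhsal and Neumeyer (2010), henceforth MN, treated the weighted density estimator based on residuals. Their main result consists of formulae (3.11) and (3.12) of the preprint version, to which all our comparisons refer. Their argument expands the kernel to fifth order, takes an expansion of the Lagrange multiplier from Kiwitt et al. (2008), and passes through seven remainder terms whose variance calculations are omitted. Samb (2010) and, for parametric residuals, Oryshchenko and Smith (2017) also expand the kernel.

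We differentiate the error density instead. Given the design and the other errors, two residuals are an affine image of two errors, so their joint density is explicit. One derivative gives the covariance of functions of the two residuals. The resulting formula treats the kernel, the constraint and its second moment matrix at once, and the weights are then handled by an exact identity. The kernel need only be Lipschitz, which admits the Epanechnikov kernel used in MN's simulations.

The expansions are false under MN's assumptions as listed. We correct the bias constant and assume that a local envelope of $g$ has a moment of order $p>3$. Every $p<3$ is insufficient; we do not decide the case $p=3$. We also take $f''$ and the derivative of the design density to be bounded, which MN do not state. Their Hölder conditions on $g$ and their bounds on $gf$ and $g^2f$ are not needed.

Moving a derivative from an integrand to a density is a classical device. The conditional independence of distant residuals is used by Samb (2010, Lemma 6.11), who avoids the boundary bias by trimming. Our bound on the multiplier is a variant of the argument in Owen (2001).

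Section 2 defines the estimators, section 3 contains the theorem and its proof, and section 4 shows why the two repairs are needed. The assumptions are collected in the appendix.

## 2 Definition of the estimators

Let $k,K$ be kernels and $b,h$ bandwidths of exact order $n^{-1/5}$. The covariates have density $f_X$ on $[0,1]$. Put $k_b(x)=k(x/b)/b$ and

$$\hat f_X(x)=\frac1n\sum_jk_b(X_j-x),\qquad w_{ij}=\frac{k_b(X_j-X_i)}{n\hat f_X(X_i)},$$

with $w_{ij}=1\{i=j\}$ if the denominator vanishes. The Nadaraya–Watson residuals are

$$\hat\varepsilon_i=Y_i-\sum_jw_{ij}Y_j=\varepsilon_i-\sum_jw_{ij}\varepsilon_j-r_i,\qquad r_i=\sum_jw_{ij}\big(m(X_j)-m(X_i)\big).$$

Write $\varepsilon=\varepsilon_1$, $g_i=g(\hat\varepsilon_i)$, $P_n\phi=n^{-1}\sum_i\phi(\varepsilon_i)$ and $\hat P_n\phi=n^{-1}\sum_i\phi(\hat\varepsilon_i)$.

The weights $\hat p_i$ maximize $\prod p_i$ among probability vectors with $\sum p_ig_i=0$. If $0$ is interior to the convex hull of the $g_i$, the Lagrange conditions give a vector $\hat\eta$ with

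$$n\hat p_i=\frac1{1+\hat\eta^\top g_i}>0,\qquad\text{so that}\qquad\frac1n-\hat p_i=\hat p_i\,g_i^\top\hat\eta.\tag{2.1}$$

Otherwise any probability vector may be used. Fix $y\in\mathbb R$ and let $K_y(u)=h^{-1}K((u-y)/h)$. The three estimators of $f(y)$ are

$$f_n=P_nK_y,\qquad\hat f_n=\hat P_nK_y,\qquad\bar f_n=\sum_i\hat p_iK_y(\hat\varepsilon_i).$$

The expansions involve $\sigma^2=E[\varepsilon^2]$, $\Sigma=E[g(\varepsilon)g(\varepsilon)^\top]$, $D=E[g'(\varepsilon)]$, $\mu(k)=\int u^2k(u)\,du$ and

$$B=\frac{\mu(k)}2\int_0^1(m''f_X+2m'f_X'),\qquad c_k=\int_0^1\frac{\int_{-t}^1uk(u)\,du}{\int_{-t}^1k(u)\,du}\,dt,$$

$$B^*=B+c_k\big(m'(0)f_X(0)-m'(1)f_X(1)\big).$$

## 3 Asymptotic results

**3.1 (The expansions)**

**Theorem.** *Let assumptions 1–6 of the appendix hold. In particular, $f''$ and $f_X'$ are bounded, $E|\varepsilon|^3<\infty$, and $E\sup_{|z|\le\delta}|g(\varepsilon+z)|^p<\infty$ for some $p>3$, $\delta>0$. Put $\ell(u)=g(y)^\top\Sigma^{-1}(g(u)-Du)$. Then*

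$$E[\hat f_n]=f(y)+\tfrac12h^2\mu(K)f''(y)+b^2B^*f'(y)+o(b^2),$$

$$\operatorname{Var}(\hat f_n)=\frac{f(y)}{nh}\int K^2+\frac1n\Big(\sigma^2f'(y)^2+2yf(y)f'(y)-f(y)^2\Big)+o(n^{-1}),$$

*and*

$$E[\bar f_n]=E[\hat f_n]+b^2B^*f(y)D^\top\Sigma^{-1}g(y)+o(b^2),\tag{3.1}$$

$$\operatorname{Var}(\bar f_n)=\operatorname{Var}(\hat f_n)+\frac{f(y)^2}n\Big(E[\ell(\varepsilon)^2]-2\ell(y)\Big)-\frac2nf(y)f'(y)E[\varepsilon\ell(\varepsilon)]+o(n^{-1}).\tag{3.2}$$

These are MN's formulae with $B^*$ in place of $B$.

Throughout, $c,C$ denote positive constants and $\|\cdot\|_s$ is the $L^s$ norm. We express rates through $b$, using $h\asymp b$ and $n^{-1}\asymp b^5$. We use four standard inequalities [see Boucheron et al. (2013) and Fuk and Nagaev (1971)]. In the first three, $S=\sum\zeta_l$ is a sum of independent centered variables and $V=\operatorname{Var}S$.

- *Marcinkiewicz–Zygmund:* $\|S\|_s^2\le C_s\sum\|\zeta_l\|_s^2$ for $s\ge2$.
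- *Bernstein:* $P(|S|>x)\le2\exp(-x^2/(2V+\tau x))$ if all $|\zeta_l|\le\tau$.
- *Fuk–Nagaev:* $P(|S|>x,\ \max|\zeta_l|\le x/4)\le2(4eV/x^2)^4$.
- *Efron–Stein:* a function $T$ of independent variables has $\operatorname{Var}T\le\frac12\sum_jE(T-T^{(j)})^2$, where $T^{(j)}$ uses an independent copy of the $j$th variable.

**3.2 (The design)** Let $f_b(x)=E[\hat f_X(x)]$, which is bounded away from zero on $[0,1]$. Call a design *regular* if $|\hat f_X(X_i)-f_b(X_i)|\le b$ for all $i$ and every interval of length $b$ contains at most $Cnb$ covariates. By Bernstein's inequality, irregular designs have probability $O(n\exp(-cb^{-2}))$. We may therefore ignore them in moments of variables bounded by a power of $n$.

On regular designs,

$$0\le w_{ij}\le Cb^4,\qquad|r_i|\le Cb,\qquad\frac1n\sum_j\Big(\sum_iw_{ij}\Big)^2=1+O(b).\tag{3.3}$$

For the last claim, $w_{ij}=(1+O(b))w_{ji}$ when $X_j\in[2b,1-2b]$, so that column sums to $1+O(b)$. The other $O(nb)$ column sums are bounded.

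We also have

$$E[r_1]=b^2B^*+o(b^2),\qquad E|r_1|=O(b^2),\qquad E[r_1^2]=O(b^3).\tag{3.4}$$

Indeed, given $X_1$, the average $\hat f_X(X_1)r_1$ has variance $O(b/n)=O(b^6)$. Up to an error $O(b^3)$ in $L^2$, therefore, $r_1=(1+O(b))\beta(X_1)$ with

$$\beta(x)=\frac1{f_b(x)}\int_0^1k_b(z-x)(m(z)-m(x))f_X(z)\,dz.$$

On $[b,1-b]$, Taylor's formula shows that $b^{-2}\beta f_X$ is bounded and tends pointwise to $\frac12\mu(k)(m''f_X+2m'f_X')$. For $0\le t\le1$,

$$\beta(tb)=b\,m'(0)\frac{\int_{-t}^1uk(u)\,du}{\int_{-t}^1k(u)\,du}+O(b^2),$$

and the same holds for $\beta(1-tb)$ with $-m'(1)$ in place of $m'(0)$. Integration against $f_X$ gives (3.4).

**3.3 (Test functions and perturbed errors)** Put

$$H(u)=1+\sup_{|z|\le\delta}|g(u+z)|,\qquad f^*(u)=|f'(u)|+(1+|u|)f(u).$$

Since $0\le f(u)+tf'(u)+Ct^2$ for all $t$, we have $|f'|\le C\sqrt f$ [Glaeser (1963)]. With $a=3(1-2/p)>1$, the Cauchy–Schwarz and Hölder inequalities give

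$$\Big(\int H\sqrt f\Big)^2\le E\big[H(\varepsilon)^2(1+|\varepsilon|)^a\big]\int(1+|u|)^{-a}du<\infty.$$

Consequently

$$\int Hf^*<\infty.\tag{3.5}$$

Let $M=b^{-3/2}$. A *test function* is a measurable function $\phi$, depending on $n$, with $|\phi|\le C\Gamma$, where

$$\Gamma(u)=h^{-1}1\{|u-y|\le h\}+\min(1+|g(u)|,\,b^{-2})\,1\{|u|\le M\}.$$

Thus $|\phi|\le Cb^{-2}$, and by (3.5) the following numbers are bounded:

$$d_\phi=\int\phi f',\qquad e_\phi=E[\varepsilon\phi(\varepsilon)].$$

Small substitutions do not affect such integrals. Let $F_1,F_2$ be continuous with $|F_j|\le f^*$, and let $u\mapsto x$ be affine maps of $\mathbb R^2$ with $|x-u|\to0$ uniformly on $[-M,M]^2$. Then

$$\iint\Gamma(u_1)\Gamma(u_2)\,\big|F_1(x_1)F_2(x_2)-F_1(u_1)F_2(u_2)\big|\,du\to0,\tag{3.6}$$

and likewise in one variable. On a fixed square this follows from uniform continuity. Outside a large square, split each $\Gamma(u_j)$ into its two summands. The first has integral $2$, and $F_j(x_j)$ is bounded on its support. The second is at most $H(x_j)$, and for it we substitute $x_j$ for $u_j$, with Jacobian tending to one. What remains is bounded by a constant times a tail of (3.5). The same bound holds for $F_1(u_1)F_2(u_2)$, which proves (3.6).

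A *perturbation* of $\varepsilon_i$ is a variable

$$\xi=\lambda\varepsilon_i-A,\qquad A=r+\sum_{l\ne i}a_l\varepsilon_l,$$

with constants $|1-\lambda|\le Cb^4$, $|a_l|\le Cb^4$, $|r|\le Cb$, and at most $Cb^{-4}$ nonzero $a_l$. Examples are $\varepsilon_i$ itself and, given a regular design, $\hat\varepsilon_i$. Estimates for perturbations will be uniform in the coefficients.

The Marcinkiewicz–Zygmund inequality gives $\|A-r\|_3=O(b^2)$. Moreover, if $\delta_n\to0$ slowly enough,

$$P(|A|>\delta_n)=o(b^8),\qquad P\Big(\max_i|\hat\varepsilon_i-\varepsilon_i|>\delta_n\Big)=o(b^7).\tag{3.7}$$

It suffices to check this for each fixed threshold. The third moment gives $P(|\varepsilon|>cb^{-4})=o(b^{12})$. The first claim involves $O(b^{-4})$ errors and the second involves $n$. If $c$ is small, the Fuk–Nagaev inequality gives probability $O(b^{16})$ that a given weighted sum exceeds the threshold while none of its errors exceeds $cb^{-4}$. Union bounds now give (3.7).

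**3.4 (One and two residuals)**

**Lemma.** *Let $\phi,\psi$ be test functions, let $\xi$ be a perturbation of $\varepsilon_i$, and let $\tilde\xi$ be a perturbation of $\varepsilon_j$, with coefficients marked by a tilde. If $i=j$, then*

$$E\phi(\xi)-E\phi(\tilde\xi)=d_\phi(r-\tilde r)+o\big(\|A-\tilde A\|_2+b^4\big)+O\big(M|\lambda-\tilde\lambda|\big).\tag{3.8}$$

*If $i\ne j$, then*

$$\operatorname{Cov}\big(\phi(\xi),\psi(\tilde\xi)\big)=a_jd_\phi e_\psi+\tilde a_ie_\phi d_\psi+\sigma^2d_\phi d_\psi\sum_{l\ne i,j}a_l\tilde a_l+o(b^4).\tag{3.9}$$

*Proof.* Put

$$\Phi_\lambda(z)=E\phi(\lambda\varepsilon-z)=\frac1\lambda\int\phi(u)f\Big(\frac{u+z}\lambda\Big)du.$$

For $|z|\le\delta_n$, differentiation and (3.6) give $\partial_z\Phi=d_\phi+o(1)$ and $\partial_\lambda\Phi=O(M)$. Hence

$$\Phi_\lambda(z)-\Phi_{\tilde\lambda}(\tilde z)-d_\phi(z-\tilde z)=o(|z-\tilde z|)+O(M|\lambda-\tilde\lambda|)$$

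for $|z|,|\tilde z|\le\delta_n$. For all $z,\tilde z$, the left side is $O(b^{-2}+|z-\tilde z|)$. Taking $(z,\tilde z)=(A,\tilde A)$ and using (3.7) proves (3.8). Taking $(A,r)$ and using also $\|A-r\|_3=O(b^2)$ gives

$$\|\Phi_\lambda(A)-\Phi_\lambda(r)-d_\phi(A-r)\|_2=o(b^2).\tag{3.10}$$

Now let $i\ne j$. The pair $U=A-a_j\varepsilon_j$, $\tilde U=\tilde A-\tilde a_i\varepsilon_i$ is independent of $(\varepsilon_i,\varepsilon_j)$. Condition on values with $|U|,|\tilde U|\le\delta_n$. For $0\le t\le1$ put

$$S_t=\begin{pmatrix}\lambda&-ta_j\\-t\tilde a_i&\tilde\lambda\end{pmatrix},\qquad x=S_t^{-1}\begin{pmatrix}u_1+U\\u_2+\tilde U\end{pmatrix},\qquad\rho_t(u)=\frac{f(x_1)f(x_2)}{\det S_t}.$$

Then $\rho_1$ is the conditional density of $(\xi,\tilde\xi)$, and $\rho_0$ is a product density. On $[-M,M]^2$ we have $|x-u|=O(\delta_n+Mb^4)$ and $\partial_tx=S_t^{-1}(a_jx_2,\tilde a_ix_1)^\top$. Since $S_t=I+O(b^4)$ and $\partial_t\det S_t=O(b^8)$,

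$$\partial_t\rho_t=a_jf'(x_1)\,x_2f(x_2)+\tilde a_i\,x_1f(x_1)\,f'(x_2)+O(Mb^8)f^*(x_1)f^*(x_2).$$

Integrate over $t$ and against $\phi(u_1)\psi(u_2)$. With $\Psi$ defined like $\Phi$, (3.6) yields

$$E[\phi(\xi)\psi(\tilde\xi)\mid U,\tilde U]=\Phi_\lambda(U)\Psi_{\tilde\lambda}(\tilde U)+a_jd_\phi e_\psi+\tilde a_ie_\phi d_\psi+o(b^4).$$

The excluded values of $(U,\tilde U)$ contribute $b^{-4}o(b^8)$ to the expectation of either side. By (3.8), $E\phi(\xi)=E\Phi_\lambda(U)+o(b^4)=O(1)$, and likewise for $\psi$. Finally, (3.10) applied to $U$ and $\tilde U$ gives

$$\operatorname{Cov}\big(\Phi_\lambda(U),\Psi_{\tilde\lambda}(\tilde U)\big)=d_\phi d_\psi\operatorname{Cov}(U,\tilde U)+o(b^4).$$

This proves (3.9). ∎

**3.5 (Residual-based averages)**

**Proposition.** *For test functions $\phi,\psi$,*

$$E[\hat P_n\phi]=E\phi(\varepsilon)+b^2B^*d_\phi+o(b^2),\tag{3.11}$$

$$n\operatorname{Var}(\hat P_n\phi-P_n\psi)=\operatorname{Var}\big(\phi(\hat\varepsilon_1)-\psi(\varepsilon_1)\big)+2d_\phi e_{\phi-\psi}+\sigma^2d_\phi^2+o(1),\tag{3.12}$$

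$$n\operatorname{Var}(\hat P_n\phi)=\operatorname{Var}\big(\phi(\varepsilon)+d_\phi\varepsilon\big)+o(1).\tag{3.13}$$

*In particular, $\|\hat P_n\phi-E\phi(\varepsilon)\|_2=O(b^2)$.*

*Proof.* A subscript $X$ denotes conditioning on a regular design. Comparing $\hat\varepsilon_i$ with $\varepsilon_i$ in (3.8) gives

$$E_X\phi(\hat\varepsilon_i)=E\phi(\varepsilon)+d_\phi r_i+o(|r_i|+b^2).\tag{3.14}$$

With (3.4), this proves (3.11).

The variables $W_i=\phi(\hat\varepsilon_i)-\psi(\varepsilon_i)$ and $W_j$ are conditionally independent if $|X_i-X_j|>2b$. For the other $O(nb^{-4})$ pairs $i\ne j$, (3.9) gives

$$\operatorname{Cov}_X(W_i,W_j)=(w_{ij}+w_{ji})d_\phi e_{\phi-\psi}+\sigma^2d_\phi^2\sum_lw_{il}w_{jl}+o(b^4).$$

Sum these, using $\sum_jw_{ij}=1$ and (3.3). Since $\operatorname{Var}(E_XW_1)=o(1)$ by (3.14), we obtain (3.12) with the expected conditional variance on the left.

It remains to show $\operatorname{Var}(E_X\hat P_n\phi)=o(n^{-1})$. Take two regular designs differing only in $X_j$. Only $O(b^{-4})$ residuals differ. For such an $i\ne j$, the weight $w_{ij}$ changes by $O(b^4)$, and the other $w_{il}$ are multiplied by $1+O(b^4)$. Thus $\lambda$ changes by $O(b^8)$, $r$ by $O(b^5)$, and $A$ by $O(b^4)$ in $L^2$. By (3.8), $E_X\phi(\hat\varepsilon_i)$ changes by $o(b^4)$. For $i=j$ it changes by $O(b)$, by (3.14). Hence $E_X\hat P_n\phi$ changes by $o(n^{-1})$, and the Efron–Stein inequality completes (3.12).

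Finally, $b^2\phi^2$ is a test function, and $d_{b^2\phi^2}\to0$ by (3.5) and dominated convergence. So (3.11) gives $E\phi(\hat\varepsilon_1)^2=E\phi(\varepsilon)^2+o(1)$. Now (3.12) with $\psi=0$ becomes (3.13). ∎

We record two consequences of (3.12). The first is

$$\operatorname{Var}(\hat f_n-f_n)=O(n^{-1}).\tag{3.15}$$

Indeed, $K_y(\hat\varepsilon_1)-K_y(\varepsilon_1)$ vanishes unless one of its arguments is within $h$ of $y$. Given the design and $A$, this has probability $O(h)$, and the difference is then $O(h^{-2}(b^4+|A|))$. Its second moment is bounded because $E[A^2]=O(b^3)$ by (3.4).

For the second, put $I_L(u)=1\{|g(u)|\le L,\ |u|\le M\}$, $g^\circ=gI_{b^{-2}}$ and $G=\hat P_ng^\circ$. Integration by parts gives $d_{g^\circ}\to\int gf'=-D$. We claim that

$$\Big\|G-E[G]-\frac1n\sum_i\big(g(\varepsilon_i)-D\varepsilon_i\big)\Big\|_2=o(n^{-1/2}).\tag{3.16}$$

Let $\phi$ be a component of $g^\circ$. Continuity of $g$, domination by $H$ and (3.7) give $\|\phi(\hat\varepsilon_1)-\phi(\varepsilon_1)\|_2\to0$. Take $\psi=\phi+d_\phi\tau$, where $\tau(u)=u1\{|u|\le T\}$. The right side of (3.12) is then $d_\phi^2\operatorname{Var}(\varepsilon-\tau(\varepsilon))+o(1)$. Letting $n\to\infty$ and then $T\to\infty$ proves (3.16).

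**3.6 (The empirical likelihood weights)** Put $v=E[g(\varepsilon)K_y(\varepsilon)]$, so that $v\to f(y)g(y)$. Define the remainder $R$ by

$$\bar f_n=\hat f_n-v^\top\Sigma^{-1}G+R.\tag{3.17}$$

Fix $\alpha>0$ sufficiently small in terms of $p-3$. Call a variable *negligible* if its $L^2$ norm is $o(n^{-1/2})$ and its $L^1$ norm is $O(b^{3+\alpha/2})$. Call $s$ *small* if $0\le s\le1$ and $E[s]=O(b^{1+\alpha})$. We show that $R$ is negligible.

*Step 1: the multiplier.* Let $\chi$ be $g$ or $Q=gg^\top/(1+|g|)$. Given $x>0$, choose $\theta\le\delta$ so that $\omega(u)=\sup_{|z|\le\theta}|\chi(u+z)-\chi(u)|$ has $E\omega(\varepsilon)<x$. Outside the second event in (3.7), $|\hat P_n\chi-P_n\chi|\le P_n\omega$. Since $|\chi|,\omega\le2H$, the Markov and Marcinkiewicz–Zygmund inequalities give

$$P\big(|\hat P_n\chi-E\chi(\varepsilon)|>3x\big)=o(b^7)+O(n^{-p/2})=o(b^7).$$

The matrix $EQ(\varepsilon)$ is positive definite. Applying also Bernstein's inequality to $f_n$, we obtain an event $\Omega$ with $P(\Omega^c)=o(b^7)$ on which, uniformly,

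$$\max_i|\hat\varepsilon_i-\varepsilon_i|\le\delta,\qquad\bar g:=\hat P_ng=o(1),\qquad\hat P_nQ\succeq cI,\qquad f_n\le C.$$

On $\Omega$, no unit vector $e$ has all $e^\top g_i\ge0$, since this would give $e^\top\bar g\ge e^\top(\hat P_nQ)e\ge c$. So (2.1) applies. Multiplying it by $g_i$ or by $K_y(\hat\varepsilon_i)$ and summing gives

$$\bar g=\bar\Sigma\hat\eta,\qquad\bar f_n=\hat f_n-\hat\eta^\top\bar v,\tag{3.18}$$

where $\bar\Sigma=\sum\hat p_ig_ig_i^\top$ and $\bar v=\sum\hat p_ig_iK_y(\hat\varepsilon_i)$. As $\bar\Sigma\succeq\hat P_nQ/(1+|\hat\eta|)$, we have $c|\hat\eta|/(1+|\hat\eta|)\le|\bar g|$. Hence $|\hat\eta|\le C|\bar g|=o(1)$ on $\Omega$. There, by (3.18),

$$R=v^\top\Sigma^{-1}(G-\bar g)-\hat\eta^\top(\bar v-v)+v^\top\Sigma^{-1}(\bar\Sigma-\Sigma)\hat\eta.\tag{3.19}$$

*Step 2: truncation.* Let $J_L(u)=1\{H(u)>L\text{ or }|u|>M-\delta\}$. On $\Omega$ we have $1-I_L(\hat\varepsilon_i)\le J_L(\varepsilon_i)$. The Markov and Hölder inequalities give

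$$E[(H^jJ_L)(\varepsilon)]\le C\big(L^{j-p}+M^{-3(1-j/p)}\big),\qquad j=1,2.\tag{3.20}$$

Thus $P_n(HJ_{b^{-2}})$ is negligible and $Eg^\circ(\varepsilon)=o(b^3)$. This average bounds $|G-\bar g|$ on $\Omega$, which disposes of the first term of (3.19).

Put $N=|G|+P_n(HJ_{b^{-2}})$. Then $|\bar g|+|\hat\eta|\le CN$ on $\Omega$. By (3.11) and (3.16),

$$N\le Cb^2+N_1+N_2,\qquad\|N_1\|_3=O(n^{-1/2}),\qquad\|N_2\|_2=o(n^{-1/2}).$$

It follows that *$Ns$ is negligible whenever $s$ is small*, because

$$\|Ns\|_1\le Cb^2E[s]+Cn^{-1/2}\|s\|_2,\qquad\|Ns\|_2\le Cb^2\|s\|_2+\|N_1\|_3\|s\|_6+\|N_2\|_2.$$

In particular $|R|1_{\Omega^c}\le C(h^{-1}+N)1_{\Omega^c}$ is negligible.

*Step 3: the second term.* Only residuals near $y$ enter $\bar v$. So on $\Omega$,

$$|\bar v-\hat P_n(gK_y)|\le C|\hat\eta|\hat f_n,\qquad|\bar v|\le C\hat f_n\le C(1+|Z|),$$

where $Z=\hat f_n-f_n-E[\hat f_n-f_n]$. The first bound and the Proposition give $E[|\bar v-v|1_\Omega]=O(b^2)$. Thus $s=\min(1,|\bar v-v|)1_\Omega$ is small. By the second bound,

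$$|\hat\eta||\bar v-v|1_\Omega\le CNs+C|\hat\eta||Z|1_\Omega.$$

By (3.15), the last summand is $o(n^{-1/2})$ in $L^2$ and $O(b^{9/2})$ in $L^1$. Both summands are therefore negligible.

*Step 4: the third term.* Since $\bar\Sigma\hat\eta=\bar g$, this term is at most $CN\min(1,|\bar\Sigma-\Sigma|)$. We show that the minimum, restricted to $\Omega$, is small. The part of $\Omega$ where $|\hat\eta|\max_iH(\varepsilon_i)>1/2$ has probability at most

$$P(N>b^{2-\alpha})+nP\big(H(\varepsilon)>cb^{\alpha-2}\big)=O\big(b^{1+2\alpha}+b^{(2-\alpha)p-5}\big)=O(b^{1+\alpha}).$$

On the rest of $\Omega$ we have $n\hat p_i\le2$ and $|n\hat p_i-1|\le2|\hat\eta||g_i|$. With $L=b^{\alpha-1}$ and $\chi=gg^\top I_L$, this gives

$$|\bar\Sigma-\Sigma|\le|\hat P_n\chi-E\chi(\varepsilon)|+CLN\operatorname{tr}\hat P_n\chi+2P_n(H^2J_L)+E[(H^2J_L)(\varepsilon)].\tag{3.21}$$

The entries of $\chi/L$ are test functions. Hence $\|\hat P_n\chi-E\chi(\varepsilon)\|_2=O(Lb^2)$, and the first two terms have mean $O(Lb^2)=O(b^{1+\alpha})$. The last two have mean $O(b^{1+\alpha})$ by (3.20). So $R$ is negligible.

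**3.7 (Proof of the theorem)** By (3.17), $\bar f_n=\hat P_n\phi+R$ with the test function $\phi=K_y-v^\top\Sigma^{-1}g^\circ$. Bernstein's inequality gives $|f_n-Ef_n|\le b^2\log n$ except with probability $O(\exp(-c\log^2n))$. Therefore

$$|\operatorname{Cov}(R,f_n)|\le b^2\log n\,\|R\|_1+o(n^{-1})=o(n^{-1}).\tag{3.22}$$

Here the $L^1$ bound is essential, since the Cauchy–Schwarz inequality alone gives only $o(n^{-9/10})$. By (3.15) and (3.16), $\operatorname{Var}(\hat P_n\phi-f_n)=O(n^{-1})$. Consequently

$$E[\bar f_n]=E[\hat P_n\phi]+o(b^2),\qquad\operatorname{Var}(\bar f_n)=\operatorname{Var}(\hat P_n\phi)+o(n^{-1}).$$

We now apply the Proposition. For the mean, insert into (3.11)

$$E\phi(\varepsilon)=f(y)+\tfrac12h^2\mu(K)f''(y)+o(b^2),\qquad d_\phi\to f'(y)+f(y)g(y)^\top\Sigma^{-1}D.$$

For the variance, $\phi(u)+d_\phi u-K_y(u)$ tends to $t(u)=f'(y)u-f(y)\ell(u)$, both in $L^2(f)$ and uniformly near $y$. Since $Et(\varepsilon)=0$ and $K$ is symmetric, (3.13) gives

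$$n\operatorname{Var}(\bar f_n)=\frac{f(y)}h\int K^2-f(y)^2+2f(y)t(y)+E[t(\varepsilon)^2]+o(1).$$

The same evaluation with $\phi=K_y$ and $t(u)=f'(y)u$ gives the formulae for $\hat f_n$. Subtraction yields (3.1) and (3.2). ∎

## 4 Examples

The examples explain the two repairs and are not used in the proof. In both, the design is uniform, $m(x)=x^2$, and the kernels are smooth with $k(0)>0$.

**4.1 (The boundary term)** Dropping the denominator in $c_k$ gives $c_k>\int_0^1\int_t^1uk(u)\,du\,dt=\mu(k)/2$. Hence

$$B=\mu(k)>0,\qquad B^*=\mu(k)-2c_k<0.$$

Even with normal errors, MN's constant thus has the wrong sign here. In general, $B=B^*$ exactly when $m'f_X$ takes the same value at both endpoints.

**4.2 (The moment condition)** Take standard logistic errors, $g(u)=\sinh(u/q)$ with $2<q<3$, and $y\ne0$. MN's assumptions hold; in particular the residuals take both signs, because $\sum\hat f_X(X_i)\hat\varepsilon_i=0$. Both tails of $g(\varepsilon)$, and the tail of $H(\varepsilon)$, have exact order $t^{-q}$. So $E[H(\varepsilon)^p]<\infty$ for every $p<q$.

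Sections 3.2–3.5 remain valid, since they use the moment condition only through (3.5) and $E[H(\varepsilon)^2]<\infty$. The failure comes from large observations, which restrict the multiplier. This mechanism is known from misspecified models [see Schennach (2007) and Ghosh and Chaudhuri (2019)].

*For $q<5/2$ the bias formula fails.* Step 1 holds with $P(\Omega^c)=O(n^{-1})$. Except with probability $O(n^{-1})$, the $g_i$ include values of both signs with modulus above $n^{1/q}/\log n$. Positivity in (2.1) then forces $|\hat\eta|\le n^{-1/q}\log n=o(b^2)$. By (3.18), $E[\bar f_n]-E[\hat f_n]=o(b^2)$. As $D>0$, this contradicts (3.1) with either $B$ or $B^*$.

*For $14/5<q<3$ the variance formula fails* if $b=n^{-1/5}$ and $h=\kappa b$ with $\kappa$ large. Choose $p$ with $\max(14/5,2q-3)<p<q$, so that Step 1 is unchanged. Put

$$\pi_n=b^{2q-5}\gg b,\qquad\mathcal E=\Big\{\max_iH(\varepsilon_i)>c_1b^{-2}\Big\}.$$

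Then $P(\mathcal E)=O(\pi_n)$. The logistic tails make the $M$-term in (3.20) smaller than any power of $b$, so $P_n(HJ_{b^{-2}})$ is still negligible. Also $N\le Cb^2+N_1$ with $\|N_1\|_2=O(b^{5/2})$, so $N=O(b^2)$ except with probability $O(b)$.

For small $c_1$, (3.21) therefore holds on $\mathcal E^c$ except with probability $O(b)$. Taking $L=1/b$ there, Steps 2–4 bound $|R|1_{\mathcal E^c}$ by a negligible variable plus $CNs$, where $0\le s\le1$ and $E[s]=O(b^{p-2})$. Hence

$$\|R1_{\mathcal E^c}\|_2^2+b^2\log n\,\|R1_{\mathcal E^c}\|_1=O(b^{p+2}\log n)=o(b^4\pi_n).$$

Next let $\gamma=-B^*D/\Sigma>0$. Except with probability $O(b)$, the event $\Omega$ holds with $G/\Sigma\ge2\gamma b^2/3$ and $|\hat\eta(\bar v-v)|=O(b^3)$. With probability at least $c\pi_n$, some $g_i<-3/(\gamma b^2)$ in addition. This forces $\hat\eta<\gamma b^2/3$, and therefore

$$|R|=|v(G/\Sigma-\hat\eta)-\hat\eta(\bar v-v)|\ge cb^2.$$

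So $\Delta=\|R1_{\mathcal E}\|_2$ satisfies $\Delta^2\ge cb^4\pi_n$. A union bound over the large observation, together with independence, gives

$$E[(f_n-Ef_n)^21_{\mathcal E}]\le Cb^4\pi_n/\kappa.$$

In these two bounds $c$ and $C$ do not depend on $\kappa$. Since $P(\mathcal E)\to0$, we have $\operatorname{Var}R=(1+o(1))\Delta^2$. Bound $\operatorname{Cov}(R,f_n)$ as in (3.22) on $\mathcal E^c$ and by Cauchy–Schwarz on $\mathcal E$. For large $\kappa$ this yields

$$\operatorname{Var}(\bar f_n)-\operatorname{Var}(\hat P_n\phi)\ge\big(1-C\kappa^{-1/2}-o(1)\big)\Delta^2\gg n^{-1}.$$

But $\operatorname{Var}(\hat P_n\phi)$ still equals the right side of (3.2). As $q$ may be arbitrarily close to $3$, no moment of order below $3$ suffices.

## A Assumptions

1. The covariates are i.i.d. on $[0,1]$ with a density $f_X$ bounded away from zero. On $(0,1)$, $f_X$ has one and $m$ has two bounded continuous derivatives. Values at the endpoints are limits.

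2. The errors are i.i.d., centered and independent of the covariates, with $E|\varepsilon|^3<\infty$. Their density $f$ is bounded and has a bounded continuous second derivative.

3. The kernel $k$ is a bounded symmetric density vanishing outside $[-1,1]$, and $b\asymp n^{-1/5}$. Any other compact support reduces to this one by rescaling $b$.

4. The function $g$ is continuously differentiable, $E[g(\varepsilon)]=0$, $E|g'(\varepsilon)|<\infty$, and $\Sigma$ is positive definite.

5. For some $p>3$ and $\delta>0$, $E\sup_{|z|\le\delta}|g(\varepsilon+z)|^p<\infty$.

6. The kernel $K$ is a Lipschitz symmetric density vanishing outside $[-1,1]$, and $h\asymp n^{-1/5}$.

MN take $f$ to be twice continuously differentiable in their section 2. Beyond this and their list, we have added only assumption 5 and the boundedness of $f''$ and $f_X'$. The bound on $f''$, which Samb (2010) also assumes, serves only to prove (3.5) and may be replaced by that condition.

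## B References

S. Boucheron, G. Lugosi, P. Massart (2013). *Concentration Inequalities.* Oxford University Press.

S. X. Chen (1997). *Empirical likelihood-based kernel density estimation.* Austral. J. Statist. 39, 47–56.

D. Kh. Fuk, S. V. Nagaev (1971). *Probability inequalities for sums of independent random variables.* Theory Probab. Appl. 16, 643–660.

S. Ghosh, S. Chaudhuri (2019). *Maximum likelihood under constraints: degeneracies and random critical points.* arXiv:1910.01396.

G. Glaeser (1963). *Racine carrée d'une fonction différentiable.* Ann. Inst. Fourier 13, 203–210.

S. Kiwitt, E.-R. Nagel, N. Neumeyer (2008). *Empirical likelihood estimators for the error distribution in nonparametric regression models.* Math. Methods Statist. 17, 241–260.

B. Muhsal, N. Neumeyer (2010). *A note on residual-based empirical likelihood kernel density estimation.* Preprint 2010-05, Universität Hamburg. Journal version: Electron. J. Statist. 4, doi:10.1214/10-EJS586.

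V. Oryshchenko, R. J. Smith (2017). *Improved density and distribution function estimation.* arXiv:1711.04793.

A. B. Owen (2001). *Empirical Likelihood.* Chapman & Hall.

J. Qin, J. Lawless (1994). *Empirical likelihood and general estimating equations.* Ann. Statist. 22, 300–325.

R. Samb (2010). *Nonparametric kernel estimation of the probability density function of regression errors using estimated residuals.* arXiv:1010.0439.

S. M. Schennach (2007). *Point estimation with exponentially tilted empirical likelihood.* Ann. Statist. 35, 634–672.
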